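# Deflation Can Find Every Solution from a Single Initial Guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we prove that deflation can recover all solutions of a generic nonlinear system from one initial guess. We treat the deflated Newton and "good" deflated Gauss–Newton methods, with the usual shifted operator and no line search. Suppose the undeflated method converges to a generic zero without landing on it exactly. With the customary exponent 2, every other attracting solution is then found from the same guess for an open set of shifts. With a larger exponent, a single shift makes successive deflations return any finite list of further generic zeros, in any prescribed order. In contrast, if the first minimum has nonzero residual, the Gauss–Newton method can miss the global minimum for all parameter values.

**AMS subject classifications.** 65H10, 65K05, 90C26, 37N30

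**Key words.** deflation, Newton's method, Gauss–Newton method, multiple solutions, controllability

## 1. Introduction

A nonlinear problem may have many solutions while offering only one sensible initial guess. Deflation is meant for this situation. Each computed solution $y$ is removed by multiplying the residual by a factor singular at $y$, and the solver is restarted from the same guess. In this paper we ask whether this process can reach every solution.

Wilkinson [14] studied deflation for polynomials, and Brown and Gearhart [2] carried it over to systems. The factor now in common use, $\sigma+\|x-y\|^{-\theta}$, with shift $\sigma$ and exponent $\theta$, is due to Farrell, Birkisson and Funke [5]. Bloor Riley, Webb and Baker [1] adapted it to the Gauss–Newton method. Recent applications include elliptic equations [8] and stellarator design [11].

Most of the theory says that the iteration will not return to a known solution. The strongest positive result we know is that of Farrell, Beentjes and Birkisson [4, Theorem 3.5]. If the local convergence ball of one root meets that of another root of the deflated problem, then a guess in the intersection finds both, and the argument can be repeated. This gives no information about other guesses. The experiments in [5, §4.3] show that the number of solutions found depends unpredictably on $(\theta,\sigma)$, and they leave open whether successful parameters must exist. For polynomials in one complex variable there are global results on Newton's method, using many initial guesses [9] or a random step length at every iteration [13].

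We prove the following for problems in $\ell\ge2$ variables. Genericity is an explicit condition on the first three derivatives at a zero. In the first two statements, the initial guess is any point whose undeflated iterates converge to a generic zero without landing on it.

1. For each $\theta\geq2$, every other attracting solution is found for an open set of shifts (Theorem 4.6).
2. For $n$ generic zeros and $\theta\ge n+2\sqrt{n\ell}$, one fixed shift finds them all. The order of all but the first can be prescribed (Theorem 4.8).
3. Without genericity, if $\theta\ge 2n$ and $\sigma$ is large, any $n$ regular zeros are found in any order from some open set of guesses (Theorem 4.9).
4. The first statement fails robustly if the first solution has nonzero residual (Theorem 5.2).

The proofs exploit the period of non-convergence that precedes each discovery in the experiments of [1]. Near a deflated zero the iterates move chaotically along a line, and occasional long steps turn that line. A topological argument shows that $2\ell-2$ turns can point it anywhere, and sensitive dependence lets the one number $\sigma$ encode all the turns. The general idea of steering an orbit by its sensitivity to a parameter comes from the control of chaos [12].

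In Section 2 we define the methods and the generic condition. In Section 3 we analyse the step near a deflated zero. Section 4 contains the main theorems, and Section 5 gives two examples.

## 2. Deflation techniques for rootfinding and least squares

Let $\ell\ge2$, let $r:\mathbb R^\ell\to\mathbb R^m$ be $C^3$, and let $f=\frac12\|r\|^2$ in the Euclidean norm. On the open set $\Omega$ where the Jacobian $J_r$ has full column rank, the undeflated method iterates
$$G(x)=x+p(x),\qquad p(x)=-J_r(x)^+r(x).$$
A *solution* is a point $z\in\Omega$ with $p(z)=0$. It is *attracting* if $G'(z)$ has spectral radius less than one. It is a *regular zero* if $r(z)=0$, in which case $G'(z)=0$. We say that $x^0$ *leads to* $z$ if its iterates under $G$ are defined, converge to $z$, and never equal $z$.

For a finite set $Y$ of solutions put
$$\mu(x)=\prod_{y\in Y}\big(\sigma+\|x-y\|^{-\theta}\big),\qquad \eta=\log\mu,\qquad \beta=1-\langle\nabla\eta,p\rangle .$$
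The deflated step is
$$T_Y(x)=x+\beta(x)^{-1}p(x).\tag{2.1}$$
For $m=\ell$ this is Newton's method for $\mu r$ [1, 6]. The "good" deflated Gauss–Newton method of [1], with threshold $\epsilon=0$ and unit steps in place of the line search, uses (2.1) where $\beta<1$ and $G$ where $\beta\ge1$. Throughout, $T_Y$ may denote either map. Both are continuous in $(x,\sigma)$ where defined.

> **Algorithm 1** (Successive deflation).
> Fix $x^0$, $\theta$ and $\sigma$, and let $y_1=\lim_k G^k(x^0)$.
> For $j=1,2,\dots$, put $Y_j=\{y_1,\dots,y_j\}$ and let $y_{j+1}=\lim_k T_{Y_j}^k(x^0)$.

As $\sigma\to\infty$ we have, uniformly on compact subsets of $\Omega\setminus Y$,
$$T_Y=G+O(\sigma^{-1}\|p\|).\tag{2.2}$$

**Lemma 2.1.** *An attracting solution $z\notin Y$ has a neighbourhood, independent of $\sigma$, from which the iterates of $T_Y$ converge to $z$ for all large $\sigma$.*

*Proof.* Choose a norm in which $\|G'(z)\|<1$. Since $p(x)=O(\|x-z\|)$, (2.2) shows that on a small ball $T_Y$ reduces the distance to $z$ by a fixed factor. ∎

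### 2.1. Generic zeros

At a regular zero $y$ write $r(y+e)=Je+R_2(e)+R_3(e)+o(\|e\|^3)$, with $R_i$ homogeneous of degree $i$. The error after one undeflated step is
$$N(e)=G(y+e)-y=J_r(y+e)^+\big(J_r(y+e)e-r(y+e)\big).$$
Hence
$$N(e)=Q(e)+S(e)+o(\|e\|^3),\qquad N'(e)=O(\|e\|).\tag{2.3}$$
Here $Q=J^+R_2$, and $S$ equals $2J^+R_3$ plus a cubic map determined by $J$ and $R_2$. We extend $Q$ to $\mathbb C^\ell$ and call $v\ne0$ an *eigenvector* of $Q$ if $Q(v)\in\mathbb Cv$.

**Definition 2.2.** A regular zero is *generic* if it satisfies the following:

- **(G1)** $Q(v)\neq0$ for all $v\in\mathbb C^\ell\setminus\{0\}$.
- **(G2)** If $v\in\mathbb C^\ell\setminus\{0\}$ and $Q(v)=v$, then $Q'(v)$ has $\ell$ distinct eigenvalues, none equal to $1$.
- **(G3)** No subspace $W\subset\mathbb C^\ell$ with $2\le\dim W<\ell$ has $Q(W)\subset W$.
- **(G4)** No real eigenvector $v$ of $Q$ has $S(v)\in\mathbb Rv$.

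By (G1), each line of eigenvectors contains a nonzero solution of $Q(v)=v$. By (G2) these solutions are isolated, so there are finitely many such lines. Related conditions appear in the theory of generic commutative algebras [10].

**Proposition 2.3.** *For fixed $J$, the pairs $(R_2,R_3)$ for which $y$ is not generic lie in a proper algebraic subset. The same holds within the class of gradient systems $r=\nabla\phi$.*

*Proof.* This is a dimension count, given in Appendix A. ∎

## 3. The deflated step near a known zero

Fix $\theta\ge2$, a set $Y$, and a regular zero $y\in Y$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$. We replace the shift by a length $\rho$ and write
$$\sigma=(\theta-1)\rho^{-\theta},\qquad \kappa=\frac{\theta}{\theta-1},$$
$$e=x-y,\qquad h=\|e\|,\qquad u=e/h,\qquad s=h/\rho,\qquad e^+=T_Y(x)-y.$$
Both $h$ and $\rho$ are assumed small.

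The point $y$ contributes $-\theta e/(h^2(1+\sigma h^\theta))$ to $\nabla\eta$, and the rest of $Y$ contributes $O(\rho^\theta)$. As $p=N(e)-e$,
$$1-\beta=\frac{\kappa(1+\xi)}{s^\theta+\kappa-1},\qquad \xi=-\frac{\langle e,N(e)\rangle}{h^2}+O\big(\rho^\theta(1+s^\theta)h\big)=O(h).\tag{3.1}$$
In particular $\beta<1$, so the two versions of $T_Y$ agree, and
$$e^+=\frac{N(e)-(1-\beta)e}{\beta}=\frac PD,\tag{3.2}$$
where
$$P=\kappa(1+\xi)e-(s^\theta+\kappa-1)N(e),\qquad D=1-s^\theta+\kappa\xi .$$

We use (3.2) in two cases.

1. When $E=h(1+s^\theta+|1-s^\theta|^{-1})$ is small,
$$e^+=\frac{\kappa h}{1-s^\theta}\big(u+O(E)\big).\tag{3.3}$$
The iterate nearly stays on its line through $y$.

2. When $s$ is large, put $\tau=\kappa\rho^\theta/h^{\theta+1}$. Then $1-\beta=\tau h(1+O(h+s^{-\theta}))$ and
$$e^+=h^2\Big(Q(u)-\tau u+O\big((1+\tau)(h+s^{-\theta})\big)\Big).\tag{3.4}$$
The line turns within the plane spanned by $u$ and $Q(u)$.

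### 3.1. The distance from the zero

For $\theta=2$, the leading term of (3.3) in a signed coordinate is $s\mapsto2s/(1-s^2)$. This is the angle-doubling map $\tan\varphi\mapsto\tan2\varphi$. For general $\theta$, the leading term acts on $\lambda=\log s$ by
$$F(\lambda)=\lambda+\log\kappa-\log|1-\exp(\theta\lambda)|,\qquad F'(\lambda)=1+\frac{\theta}{\exp(-\theta\lambda)-1}.$$
Thus $|F'|>1$, and $F$ maps each open half-line monotonically onto $\mathbb R$. Let $\lambda_-<0<\lambda_+$ be its zeros and put $K=[\lambda_-,\lambda_+]$. There are three regions.

- On $K\setminus\{0\}$, we have $|F'(\lambda)|\asymp1/|\lambda|$ and $|F'|\ge q$ for some $q>1$.
- To the right of $K$, we have $F<0$ and $|F'|\le C$.
- To the left of $K$, we have $\lambda+\log\kappa<F(\lambda)<0$ and $F'(\lambda)\le1+C\exp\lambda$.

Consequently any stretch of an orbit outside $K$ is finite and has at most one point to the right of $K$. The sum of $\exp\lambda$ over its other points is bounded, and so is the product of $|F'|$ over the stretch.

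**Lemma 3.1.** *Every closed interval of length $\omega\le\frac12$ contains a point $\lambda_0$ whose orbit under $F$ reaches $\lambda_j=0$, visits $K$ at most $C\log(1/\omega)$ times, and satisfies $\prod_{i<j}|F'(\lambda_i)|\le\omega^{-C}$. Here $C$ depends only on $\theta$.*

*Proof.* Fix $M\ge2$ so that every interval in $K\setminus\{0\}$ whose endpoints have ratio $M$ has an image of length at least $q|K|$. When the ratio is at most $M$, the image has bounded length and $|F'|$ varies by a bounded factor.

Let $L_0$ be the given interval. Stop if $L_i$ contains $\lambda_-$, $0$ or $\lambda_+$. Otherwise put $L_{i+1}=F(L_i')$, where $L_i'=L_i$ with one exception: if $L_i\subset K$ has ratio greater than $M$, then $L_i'$ is its subinterval of ratio $M$ farthest from $0$. Always $|L_i'|\ge|L_i|/2$.

Lengths do not decrease outside $K$. Whenever $L_i\subset K$,
$$|L_{i+1}|\ge q|L_i|,\qquad \sup_{L_i'}|F'|\le C\,|L_{i+1}|/|L_i|.$$
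So there are $O(\log(1/\omega))$ such indices, and the process stops. Pull the stopping point back to $L_0$, adding one step at the end if it is $\lambda_\pm$. The ratios $|L_{i+1}|/|L_i|$ at the visits to $K$ have product $O(1/\omega)$. Each visit, and each stretch outside $K$, contributes a further bounded factor. ∎

### 3.2. The direction from the zero

Motivated by (3.4), a *move* takes a real unit vector $u$ that is not an eigenvector of $Q$ to any unit vector in $\operatorname{span}\{u,Q(u)\}$.

**Theorem 3.2.** *Assume (G1)–(G3), and let the real unit vector $\bar u$ not be an eigenvector. There is $c>0$ such that every unit vector sufficiently near $\bar u$ can be taken to every unit vector by $2\ell-2$ moves, each starting from a vector $u$ with $\|u\wedge Q(u)\|\ge c$.*

*Proof. Step 1: an exceptional set.* Let $B_0\subset\mathbb C^\ell$ consist of $0$ and the eigenvectors, and let
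$$B_{i+1}=\{v: av+bQ(v)\in B_i\text{ for some }(a,b)\in\mathbb C^2\setminus\{0\}\}.$$
These are increasing cones. They are algebraic because projection along $\mathbb{CP}^1$ preserves algebraic sets.

The homogeneous map $\Psi(v,a)=av+Q(v)$ has a one-dimensional fibre over $0$, since there are finitely many lines of eigenvectors. Local fibre dimension is upper semicontinuous and invariant under scaling, so all fibres have dimension at most one. Now $B_{i+1}$ is the union of $B_i$ and a projection of $\Psi^{-1}(B_i)$, whence $\dim B_i\le i+1$. Thus $B=B_{\ell-2}$ is a proper algebraic subset. For $i\geq1$, a move from outside $B_i$ ends outside $B_{i-1}$.

*Step 2: from a real unit vector $u\notin B$, every unit vector is reached in $\ell-1$ moves.* For $i\le\ell-1$, let $M_i$ be the space of sequences of real lines $(L_0,\dots,L_i)$ obtained by moves from $L_0=\mathbb Ru$. By Step 1, none of $L_0,\dots,L_{i-1}$ is a line of eigenvectors. So $M_i$ is the projectivization of the plane bundle over $M_{i-1}$ with fibre $\operatorname{span}\{v,Q(v)\}$, where $v$ is a unit vector in $L_{i-1}$.

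The component of $Q(v)$ orthogonal to $v$ is nonzero. It is unchanged when $v$ is replaced by $-v$, because $Q$ is even. The plane bundle is therefore the sum of $L_{i-1}$ and a trivial line bundle.

Let $\alpha_i$ be the first Stiefel–Whitney class of $L_i$. The projective bundle formula [7, §3.1] says that $H^*(M_i;\mathbb Z/2)$ is free over $H^*(M_{i-1};\mathbb Z/2)$ with basis $1,\alpha_i$, and for this bundle it gives $\alpha_i^2=\alpha_i\alpha_{i-1}$. By induction,
$$\alpha_i^{\,i}=\alpha_i\,\alpha_{i-1}^{\,i-1}\ne0 .$$
The map $M_{\ell-1}\to\mathbb{RP}^{\ell-1}$ given by the last line pulls the generator of $H^1$ back to $\alpha_{\ell-1}$. If it missed a point, it would be homotopic to a map into $\mathbb{RP}^{\ell-2}$, forcing $\alpha_{\ell-1}^{\ell-1}=0$. Hence it is onto.

*Step 3: leaving $B$.* Put $V_0=\mathbb C\bar u$, and let $V_{i+1}$ be the Zariski closure of $\{av+bQ(v):v\in V_i,\ a,b\in\mathbb C\}$. These are irreducible cones, whose dimensions increase strictly until the sequence becomes constant. So $V=V_{\ell-1}$ is invariant under every map $v\mapsto av+bQ(v)$, and $\dim V\ge2$.

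Assume for contradiction that $V\subset B$. From a point of $B_i\setminus B_0$, one of these maps leads to a nonzero point of $B_{i-1}$. Starting at $\bar u$, we find an eigenvector $v\in V$, which we scale so that $Q(v)=v$. Put $A=Q'(v)-I$.

Let $\mathcal T$ be the tangent cone of $V$ at $v$. It consists of the limits $w=\lim t_k(v_k-v)$ with $v_k\in V$, $v_k\to v$ and $t_k\in\mathbb C$, and it is an algebraic cone of dimension $\dim V$ [3, Chapter 9, §7]. The map $x\mapsto x+b(Q(x)-x)$ preserves $V$ and fixes $v$, so $I+bA$ preserves $\mathcal T$ for every $b\in\mathbb C$. Letting $b\to\infty$ shows that $A$ does too. By factorization, so does every polynomial in $A$.

Thus $\mathcal T$ is a union of $A$-invariant subspaces. By (G2) there are finitely many of these, so one of them, $W$, has dimension $\dim V$. Also
$$Aw=\lim t_k(Q(v_k)-v_k)\in V\qquad(w\in\mathcal T),$$
and $A$ is invertible by (G2). Hence $W=AW\subset V$, and irreducibility gives $W=V$. By (G3), $V=\mathbb C^\ell$, a contradiction.

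So $V\not\subset B$. Real coefficients are Zariski dense, so some $\ell-1$ maps $v\mapsto av+bQ(v)$ with real coefficients take $\bar u$ outside $B$. No intermediate point lies in the invariant set $B_0$, so after normalization these are moves. The same coefficients work on a compact neighbourhood of $\bar u$. Now apply Step 2. The vectors from which moves are made lie in a compact set disjoint from $B_0$, which gives $c$. ∎

### 3.3. Multiple deflations

To compare different runs of Algorithm 1 we must bound the growth of relative errors. Put $s_0=\exp(\lambda_-/2)<1$. For a large constant $C_0$, define the *cost* of a step with $P\neq0$ and $D\ne0$ by
$$\Lambda=1+C_0s\quad(s\le s_0),\qquad \Lambda=C_0\left(\frac{h+s^\theta h^2}{\|P\|}+\frac{1+s^\theta}{|D|}\right)\quad(s>s_0).$$
Then $\Lambda\ge1$. When $s$ is large we have $|D|\asymp s^\theta$, so
$$\Lambda=O\big(1+(1+\tau)h^2/\|e^+\|\big).\tag{3.5}$$

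**Lemma 3.3.** *For a suitable $C_0$ the following holds. Let $y\in\tilde Y\subset Y$ and $\|\tilde x-x\|\le\Delta h$, where $\Delta\ge\rho^\theta$ and $\Lambda\Delta$ is sufficiently small. Then $T_{\tilde Y}(\tilde x)$ is defined, and*
$$\|T_{\tilde Y}(\tilde x)-T_Y(x)\|\le\Lambda\Delta\|e^+\|.$$

*Proof.* Use tildes for quantities belonging to $(\tilde x,\tilde Y)$. The first term of $\xi$ in (3.1) has bounded gradient, so $|\tilde\xi-\xi|\le C\Delta(1+s^\theta)h$. With (2.3) this gives
$$\|\tilde P-P\|\le\kappa\Delta h+C\Delta(1+s^\theta)h^2,\qquad|\tilde D-D|\le C\Delta(s^\theta+h).$$
In particular $|\tilde D|\ge|D|/2$. The relative change in $P/D$ is at most
$$\frac{|D|}{|\tilde D|}\left(\frac{\|\tilde P-P\|}{\|P\|}+\frac{|\tilde D-D|}{|D|}\right).$$
This proves the claim for $s>s_0$. For $s\le s_0$, use in addition $\|P\|\ge\kappa h(1-Ch)$, $|D|\ge c$ and $s^\theta+h\le2s$. ∎

The cost of a piece of orbit is the product of the costs of its steps. If an iterate $x$ has been measured from $y$ and is next measured from a nearer zero $\tilde y$, we include the factor $\|x-y\|/\|x-\tilde y\|$. Costs are needed only for Theorems 4.8 and 4.9.

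## 4. Convergence to prescribed solutions

Fix $x^0$, $Y$ and $\theta\ge2$. Regard $x^j=T_Y^j(x^0)$ as a function of $\rho$, and put
$$\gamma=\frac1{2\theta+2}\le\frac16 .$$
We construct nested intervals of $\rho$ near a number $\delta$, which tends to zero along a sequence chosen in Lemma 4.4. Intervals, indices and directions may depend on $\delta$, but constants and exponents may not. Assertions are made for sufficiently small $\delta$. A statement about $x^j$ *on an interval* includes that the interval is compact and that $x^0,\dots,x^j$ are defined on it, hence continuous.

### 4.1. Sweeping a line

**Definition 4.1.** Let $y\in Y$ be a regular zero, $u$ a unit vector, and $0<a\le\frac12$. A *sweep* at $y$, with direction $u$ and accuracy $a$, is an index $j$ with the following property. For each sign and all $h_1>h_0\ge\delta^{1-\gamma}$, there is an interval on which $h=\|x^j-y\|$ has range $[h_0,h_1]$ and
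$$\rho=\delta\big(1+O(\delta^a)\big),\qquad x^j-y=h\big(\pm u+O(\delta^a)\big),$$
uniformly in $h_0,h_1$. The step producing $x^j$ is the *jump*. The sweep is *nondegenerate* if $u$ converges, as $\delta\to0$, to a vector that is not an eigenvector of $Q$.

We first show that a small variation in distance grows into a sweep.

**Lemma 4.2.** *There is $b_0>0$, depending only on $r$, $Y$ and $\theta$, with the following property. Suppose that on an interval $I$*
$$\rho=\delta(1+O(\delta^a)),\qquad x^k-y=h(u+O(\delta^a)),\qquad s=h/\rho=O(1),$$
*where $0<a\le\frac12$, and that the range of $\log s$ has length at least $\delta^{b_0}$. Then there is a sweep at $y$ with direction $u$ and accuracy $a$, whose intervals lie in $I$. The steps between $x^k$ and the jump cost at most $\delta^{-\gamma}$, and the jump costs $O(h_1/\delta)$.*

*Proof.* Put $\omega=\delta^{b_0}/3$ and $\zeta=\delta^{\gamma/2}$. The exponents $C$ below do not depend on $b_0$, so we may choose $b_0$ to make every occurring $\omega^{-C}$ at most $\delta^{-\gamma/8}$.

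Apply Lemma 3.1 to an interval of length $\omega$ in the middle of the range of $\log s$, obtaining $\lambda_0,\dots,\lambda_j=0$. Shrink $I$ so that this range becomes $[\lambda_0-\zeta,\lambda_0+\zeta]$. Both $1/|\lambda|$ and $\exp F(\lambda)$ are $O(|F'(\lambda)|)$. Together with the bounds on stretches outside $K$, this gives
$$|\lambda_i|\ge\omega^C\quad(i<j),\qquad \sum_{i<j}\exp\lambda_i\le\omega^{-C}.$$

Let $\hat\lambda_i$ be the value of $\log s$ at $x^{k+i}$. We prove by induction that $|\hat\lambda_i-\lambda_i|\le\zeta^{1/2}$ for $i\le j$. As long as this holds and $i<j$, formula (3.3) applies, with errors $E_i\le\delta\omega^{-C}\exp\lambda_i$. Their sum is at most $\delta^{1/2}$, and
$$\hat\lambda_{i+1}-\lambda_{i+1}=F'(\lambda_i^*)(\hat\lambda_i-\lambda_i)+O(E_i),\tag{4.1}$$
where $|\lambda_i^*-\lambda_i|\le\zeta^{1/2}\le|\lambda_i|/2$.

Both $|F'(\lambda_i^*)|$ and the cost of the step are at most $1+C\exp\lambda_i$ if $\lambda_i<\lambda_-$, and at most $C|F'(\lambda_i)|$ otherwise. By Lemma 3.1, both products are at most $\omega^{-C}$. Hence
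$$|\hat\lambda_{i+1}-\lambda_{i+1}|\le\omega^{-C}(\zeta+\delta^{1/2})\le\zeta^{1/2}.$$
This closes the induction and bounds the cost.

At $x^{k+j}$ we therefore have $s=1+o(1)$, $P=\kappa e+O(\delta^2)$ and $D=1-s^\theta+O(\delta)$. The direction of $e$ is $\pm u+O(\delta^a)$, with a constant sign on $I$.

Consider two parameters at which $\hat\lambda_0=\lambda_0\pm\zeta$. By (4.1) and $|F'|>1$, their deviations $\hat\lambda_i-\lambda_i$ keep opposite signs and have modulus at least $\zeta/2$. So the two values of $D$ have opposite signs, and at both parameters
$$\|P/D\|=O(\delta/\zeta)<\delta^{1-\gamma}.$$
As $\rho$ moves from either parameter towards the other, $\|P/D\|$ tends to infinity at the first zero of $D$. The intermediate value theorem shows that $k+j+1$ is a sweep. The jump costs $O(1/|D|)=O(h_1/\delta)$. ∎

Now let $x^0$ lead to a generic zero $y\in Y$. Its undeflated iterates may approach $y$ along an eigenvector, from which no move is possible. We need to bound how fast this happens. Write
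$$e_k=G^k(x^0)-y,\qquad h_k=\|e_k\|,\qquad u_k=e_k/h_k,\qquad q_k=e_{k+1}/h_k^2=\alpha_ku_k+\nu_kw_k,$$
where $\nu_k\ge0$ and $w_k$ is a unit vector orthogonal to $u_k$. By (G1), $\|q_k\|\asymp1$.

**Lemma 4.3.** *There is $c>0$ such that $\nu_k\ge ch_k$ for infinitely many $k$.*

*Proof.* Assume for contradiction that $\nu_k=o(h_k)$. Then $u_{k+1}=\pm u_k+o(h_k)$, and
$$\|u_{k+1}\wedge Q(u_{k+1})\|\le\nu_{k+1}+O(h_{k+1})=o(h_k).$$
Hence $u_k\wedge Q(u_k)=o(h_k)$. Since $q_k=Q(u_k)+h_kS(u_k)+o(h_k)$, we also get $u_k\wedge S(u_k)\to0$. Any limit point of $(u_k)$ violates (G4). ∎

Fix $k_0$ so that $h_k$ is small and decreasing for $k\ge k_0$. The *cost of a sweep* is the cost of the orbit from $x^{k_0}$ up to, but excluding, the jump.

**Lemma 4.4.** *Along some sequence $\delta\to0$ there is a nondegenerate sweep at $y$ of cost at most $\delta^{-1}$.*

*Proof.* Suppose first that $\nu_k\to0$. Then $u_{k+1}=\pm u_k+o(1)$, so $q_{k+1}=q_k+o(1)$ because $Q$ is even. As $u_{k+1}=q_k/\|q_k\|$, this gives $\alpha_{k+1}=\|q_k\|+o(1)\ge c$. So, whether or not $\nu_k\to0$, there is a subsequence along which $\nu_k\ge ch_k$ and
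$$(u_k,w_k,\alpha_k,\nu_k)\to(u,w,\alpha,\nu),\qquad\text{with }\nu>0\text{ or }\alpha>0 .$$
Put
$$g_k(t)=\tfrac12\log(1+t^2)-\theta^{-1}\log(\alpha_k+\nu_kt).$$
Fix $t_0$ so large that $\alpha+\nu t_0>0$, that $\lim g_k'(t_0)>0$, and that $w-t_0u$ is not an eigenvector. This is possible because $\theta>1$ and there are finitely many lines of eigenvectors. Define $\delta$ by
$$\kappa\delta^\theta=h_k^{\theta+1}(\alpha_k+\nu_kt_0).$$
Then $h_k\asymp\delta^{1-2\gamma}$ and $k=O(\log\log(1/\delta))$.

For $\rho\in[\delta/2,2\delta]$ let $\Delta_i=\|x^i-y-e_i\|/h_i$. By (2.2), $\Delta_{k_0}=O(\delta^\theta)$. By (2.3) and (3.2), for $k_0\le i<k$ and while $\Delta_i$ is small,
$$\Delta_{i+1}\le C(\Delta_i+\delta^\theta h_i^{-\theta-1}).$$
Therefore, for $k_0\le i\le k$,
$$\Delta_i\le C^k\delta^\theta h_{k-1}^{-\theta-1}=h_k^{(\theta+1)/2-o(1)}\le h_k^{5/4}.$$

Define the continuous function $t(\rho)$ by $1-\beta(x^k)=h_k(\alpha_k+\nu_kt)$. By (3.1),
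$$(\rho/\delta)^\theta=\frac{\alpha_k+\nu_kt}{\alpha_k+\nu_kt_0}\,\big(1+O(h_k)\big).$$
In particular $t(\delta/2)<t_0-c$ and $t(2\delta)>t_0+c$. Put $b=\frac12\min(b_0,\frac16)$ and choose an interval on which $t$ has range $[t_0,t_0+\delta^b]$. There $\rho=\delta(1+O(\delta^b))$. Since $\Delta_k/\nu_k=O(h_k^{1/4})=O(\delta^{1/6})$, formula (3.2) gives
$$x^{k+1}-y=h_k^2\nu_k\big(w_k-tu_k+O(\delta^{1/6})\big).$$
At this iterate $s=o(1)$ and $\log s=\text{const}+g_k(t)+O(\delta^{1/6})$, so the range of $\log s$ has length at least $c\delta^b$. Lemma 4.2 gives a sweep in the direction of $w_k-t_0u_k$, which is nondegenerate.

By (3.5), the steps before $x^k$ cost $C^k=\delta^{-o(1)}$, and the next costs $O(1/\nu_k)=O(\delta^{-1+2\gamma})$. Lemma 4.2 contributes $\delta^{-\gamma}$. ∎

### 4.2. Finding any one solution

**Lemma 4.5.** *Suppose there is a nondegenerate sweep at a generic zero $y\in Y$. There is $a_1>0$ such that any unit vector, which may depend on $\delta$, is the direction of a sweep at $y$ with accuracy $a_1$. The additional steps start near $y$ and multiply the cost by $O(\delta^{-8(\ell-1)\gamma})$.*

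*Proof.* By Theorem 3.2 it suffices to realize one move. Take a sweep $j$ with direction $u$ and accuracy $a$, where $\|u\wedge Q(u)\|\ge c$, and a unit vector $u'\in\operatorname{span}\{u,Q(u)\}$. We produce a sweep with direction $u'$ and accuracy $b=\min(a,b_0)/7$, multiplying the cost by $O(\delta^{-4\gamma})$.

After changing the sign of $u$ if necessary, $u'$ is parallel to $Q(u)-t_0u$ for some $t_0\in[0,\infty]$, where $t_0=\infty$ means $u'=\pm u$. If $t_0>\delta^{-b}$, then $u'=\pm u+O(\delta^b)$ and the given sweep will do.

Otherwise choose an interval of the sweep, with the plus sign, on which $t=\kappa\delta^\theta/h^{\theta+1}$ has range $[t_0+\delta^b,t_0+2\delta^b]$. This is allowed, since $h\asymp\delta^{1-2\gamma}t^{-2\gamma}$ and $b\le1/14$ give
$$\delta^{1-\gamma}\le h\le\delta^{1-3\gamma}\le\delta^{1/2},\qquad s^{-\theta}\le\delta^{1/2},\qquad(1+t)h^2=o(\delta).$$
We have $\tau=t(1+O(\delta^a))$ and $\|Q(u)-tu\|\asymp1+t$. By (3.4), $x^{j+1}-y$ equals $h^2(Q(u)-tu)$ with relative error $O(\delta^a)$. Its direction is $\pm u'+O(\delta^b)$. At this iterate $s=o(1)$ and
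$$\log s=\text{const}+g(t)+O(\delta^a),\qquad g(t)=\log\|Q(u)-tu\|-4\gamma\log t .$$

The function $t\|Q(u)-tu\|^2g'(t)$ is a quadratic polynomial with leading coefficient $1-4\gamma\ge\frac13$. The range of $t$ contains an interval of length $c\delta^b$ at distance at least $c\delta^b$ from both of its roots. There $|g'|\ge c\delta^{5b}$, because $t\|Q(u)-tu\|^2=O(\delta^{-3b})$. So the range of $\log s$ has length at least
$$c\delta^{6b}-O(\delta^a)\ge\delta^{b_0},$$
and Lemma 4.2 applies. The old jump costs $O(\delta^{-3\gamma})$, the next step costs $O(1)$ by (3.5), and the remaining steps cost at most $\delta^{-\gamma}$. ∎

**Theorem 4.6.** *Let $\theta\ge2$, and let $x^0$ lead to a generic zero $y$. Let $Y$ be a finite set of solutions containing $y$, and let $z\notin Y$ be an attracting solution. Then there is an unbounded open set of shifts $\sigma$ for which $T_Y^k(x^0)\to z$.*

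*Proof.* By Lemmas 4.4 and 4.5 there is a sweep at $y$ in the direction of $z-y$. Take $h_0=\|z-y\|$ and $h_1=h_0+\delta$. On the resulting interval, which has nonempty interior, an iterate lies within $o(1)$ of $z$. Lemma 2.1 gives convergence. The shifts are unbounded because $\delta\to0$. ∎

Only $y$ needs to be generic or to have zero residual. Nothing is assumed about the undeflated method in the region between $y$ and $z$.

If there are finitely many solutions, there are finitely many pairs $(Y,z)$. So if the shift is redrawn independently before each run, from a positive density on $(0,\infty)$, every attracting solution is almost surely the limit of some run.

### 4.3. Finding all solutions with one operator

Algorithm 1 uses the same shift in every run. We construct one orbit that visits all the zeros in turn, and show that each run follows it as far as the first zero not yet deflated.

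**Lemma 4.7.** *Let $y,\tilde y\in Y$ be distinct generic zeros. A nondegenerate sweep at $y$ yields a nondegenerate sweep at $\tilde y$, with the cost multiplied by $O(\delta^{-1-8\ell\gamma})$. The orbit passes from near $y$ to within $o(1)$ of $\tilde y$ in one jump.*

*Proof.* Let $v=(\tilde y-y)/\|\tilde y-y\|$, and let $\tilde Q$ be the quadratic map at $\tilde y$. With $a_1$ from Lemma 4.5, fix an integer $d$ with $b=2^{-d}\le\min(a_1/2,\gamma)$. Let $H$ be the $d$-fold iterate of $\tilde Q$.

The homogeneous map $H$ vanishes only at $0\in\mathbb C^\ell$, so its fibres are finite. The preimage of the eigenvectors of $\tilde Q$ therefore has dimension at most one. At $w=v$, the derivative of $\log\|H(w+tv)\|$ at $t=0$ equals $2^d$. Hence we can fix a real $w$ near $v$ for which this derivative is positive and $H(w)$ is not an eigenvector.

Take a sweep at $y$ in the direction of $\tilde y+\delta^bw-y$, which is $v+O(\delta^b)$. Put $b'=\frac12\min(b,b_0)$, and choose an interval on which
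$$h=\|\tilde y+\delta^bw-y\|+t\delta^b,$$
with $t$ having range $[0,\delta^{b'}]$. The jump lands at
$$\tilde y+\delta^b\big(w+tv+O(\delta^b)\big).$$

Now measure from $\tilde y$. The next $d$ steps start at distances between $c\delta^{1/2}$ and $C\delta^b$, where $\tau=O(\delta^{1/2})$. By (3.4), each applies $\tilde Q$ with relative error $O(\delta^b)$. They end at
$$\tilde y+\delta\big(H(w+tv)+O(\delta^b)\big).$$
Here $s\asymp1$, and the range of $\log s$ has length at least $c\delta^{b'}$. Lemma 4.2 gives a sweep of accuracy $b'$ in the direction of $H(w)$.

The cost is multiplied by $O(\delta^{-8(\ell-1)\gamma})$ in Lemma 4.5, by $O(\delta^{-1})$ for the jump, and by $O(\delta^{-b})$ for the change of zero. The $d$ steps cost $O(1)$, and Lemma 4.2 contributes $\delta^{-\gamma}$. ∎

**Theorem 4.8.** *Let $y_1,\dots,y_n$ be distinct generic zeros, with $n\geq2$, and let $x^0$ lead to $y_1$. If $\theta\ge n+2\sqrt{n\ell}$, then there is an unbounded open set of shifts for which the first $n$ runs of Algorithm 1 return $y_1,\dots,y_n$, in this order.*

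*Proof.* Take $Y=\{y_1,\dots,y_{n-1}\}$. Apply Lemma 4.4 at $y_1$, use Lemma 4.7 to pass through $y_2,\dots,y_{n-1}$, and then aim at $y_n$ as in Theorem 4.6. This gives an interval of $\rho$ with nonempty interior, and indices $k_1<\dots<k_{n-1}$, such that
$$x^{k_j}=y_{j+1}+o(1).$$
Every step between $x^{k_0}$ and $x^{k_j}$ starts near one of $y_1,\dots,y_j$. The whole orbit costs $O(\delta^{-\vartheta})$, where
$$\vartheta=1+(n-1)(1+8\ell\gamma)=n+\frac{4\ell(n-1)}{\theta+1}<n+2\sqrt{n\ell}\le\theta .$$

Fix $j\le n-1$, and let $\tilde x^k=T_{Y_j}^k(x^0)$, with $Y_j=\{y_1,\dots,y_j\}$ and the same shift. By (2.2), $\tilde x^{k_0}-x^{k_0}=O(\delta^\theta)$. Apply Lemma 3.3 with $\tilde Y=Y_j$ to each step up to $k_j$, starting from $\Delta=C\delta^\theta$. Its smallness hypothesis holds throughout because $\delta^{\theta-\vartheta}\to0$. We obtain
$$\tilde x^{k_j}=x^{k_j}+O(\delta^{\theta-\vartheta})=y_{j+1}+o(1).$$
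Since $y_{j+1}\notin Y_j$, Lemma 2.1 gives $\tilde x^k\to y_{j+1}$. ∎

By the second part of Proposition 2.3, Theorems 4.6 and 4.8 also apply to the deflated Newton method for $\nabla f=0$, for generic $f\in C^4$. In that form they cover all nondegenerate local minima, whatever their residuals.

If the initial guess may be chosen, genericity is unnecessary and every large shift works.

**Theorem 4.9.** *Let $y_1,\dots,y_n$ be distinct regular zeros and let $\theta\ge2n$. For every sufficiently large $\sigma$, there is a nonempty open set of initial guesses from which the first $n$ runs of Algorithm 1 return $y_1,\dots,y_n$, in this order.*

*Proof.* Put $Y=\{y_1,\dots,y_{n-1}\}$ and $z_n=y_n$. Working backwards, we find points $z_j=y_j+\rho v$, with $\|v\|\asymp1$, such that $T_Y(z_j)=z_{j+1}$. By (3.2) it suffices to solve $D=\rho t$ and $P=\rho t(z_{j+1}-y_j)$ with $t\asymp1$. These equations read
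$$\kappa v-t(y_{j+1}-y_j)=O(\rho),\qquad 1-\|v\|^\theta=O(\rho),$$
with right sides continuous in $(v,t)$. The left sides have a nondegenerate zero at
$$v=\frac{y_{j+1}-y_j}{\|y_{j+1}-y_j\|},\qquad t=\frac{\kappa}{\|y_{j+1}-y_j\|}.$$
By Brouwer degree, a nearby solution exists for small $\rho$.

Each of these steps, with its change of zero, costs $O(\rho^{-2})$. Let $\|x^0-z_1\|<\rho^\theta\|z_1-y_1\|$. The undeflated run converges to $y_1$. For $1\le j<n$, Lemma 3.3 gives $T_{Y_j}^j(x^0)=z_{j+1}+O(\rho^{\theta-2j})$, and Lemma 2.1 applies. ∎

## 5. Examples of convergence and non-convergence

### 5.1. Quadratic systems and Himmelblau's function

For a square quadratic system, $r(y+e)=J(e+Q(e))$. The nonzero solutions of $Q(v)=v$ are the vectors $y-z$, where $z$ is another complex zero. The line through two real zeros is invariant under the iteration, and (G4) fails. However, (G4) was used only in Lemma 4.3, and it can be replaced.

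**Proposition 5.1.** *Let $r$ be square and quadratic, and let $x^0$ lead to $y$. Suppose that $Q'(v)$ is invertible whenever $Q(v)=v\neq0$, and that no undeflated iterate lies on a line through $y$ and another zero. Then Theorems 4.6 and 4.8 hold without (G4).*

*Proof.* We verify Lemma 4.3, and may assume $\nu_k\to0$. Then $u_k$ approaches a single line of eigenvectors $\mathbb Rv$, with $Q(v)=v$. Write $e_k=c_k(v+d_k)$, where $d_k\perp v$ and $0\ne d_k\to0$.

The map $N(e)=(I+Q'(e))^{-1}Q(e)$ preserves $\mathbb Rv$, and $N'(e)=Q'(e)+O(\|e\|^2)$. Hence $c_{k+1}=c_k^2(1+o(1))$ and
$$d_{k+1}=(\bar A+o(1))d_k,$$
where $\bar A$ is induced by $Q'(v)$ on $\mathbb R^\ell/\mathbb Rv\cong v^\perp$. Both $\bar A$ and $\bar A-I$ are invertible. So $\nu_k\asymp\|d_{k+1}-d_k\|\asymp\|d_k\|$ decays at most geometrically, whereas $h_k$ converges quadratically. ∎

Himmelblau's system $r(x)=(x_1^2+x_2-11,\;x_1+x_2^2-7)$, the first example in [1], has four complex zeros, all of them real. At each, $Q(v)=J^{-1}(v_1^2,v_2^2)$ satisfies (G1), and (G3) is vacuous.

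For $v=y-z$ we have $Q'(v)=I-J_r(y)^{-1}J_r(z)$ and $Q'(v)v=2v$. The eigenvalues of $Q'(v)$ are therefore $2$ and $1+\det J_r(z)/\det J_r(y)$. The four determinants are approximately $23$, $-36.1$, $48.6$ and $-27.5$, so the second eigenvalue is never $0$, $1$ or $2$.

Thus, with $\theta=10$ and any initial guess as in Proposition 5.1, each of the six orders of the remaining three zeros occurs for an open set of shifts.

### 5.2. A problem with nonzero residual

The first zero served to turn the iterates. A minimum with nonzero residual need not do this.

**Theorem 5.2.** *There are a smooth $r:\mathbb R^2\to\mathbb R^3$ with a generic zero $z$, and a nonempty open set of guesses leading to an attracting local minimum $y$, such that the deflated iterates from these guesses stay a fixed distance from $z$ for all $\theta>0$ and $\sigma\ge0$. This persists under $C^2$-small perturbations of $r$, supported in the unit disc about $y$, that keep $y$ stationary.*

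*Proof.* Begin with $r(x)=\big(x_1,x_2,\sqrt{1+x_1^2/2}\big)$, for which
$$G(x)=\left(-\frac{2x_1}{4+3x_1^2},\,0\right).$$
Put $y=0$ and $\mathcal C=\{|x_2|\le|x_1|\}$. The closed unit disc about $z=(0,2)$ misses $\mathcal C$. Modify $r$ inside that disc so that $z$ is a generic zero.

For $x\in\mathcal C\setminus\{0\}$ we have $0<\|G(x)\|\le\frac34\|x\|$, and $-G(x)$ lies in the same convex half of $\mathcal C$ as $x$. These properties survive the stated perturbations, which change $G(x)$ by an arbitrarily small multiple of $\|x\|$ on a bounded set. So every such $x$ leads to $0$, and
$$\langle x,p\rangle=\langle x,G(x)\rangle-\|x\|^2<0.$$
For $Y=\{0\}$ the vector $\nabla\eta(x)$ is a negative multiple of $x$, so $\beta<1$. Whenever the step is defined,
$$T_Y(x)=-\beta^{-1}\big((1-\beta)x-G(x)\big)\in\mathcal C .$$
The iterates never leave $\mathcal C$, which contains no other solution. ∎

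## 6. Conclusions

We have shown that the usual deflation operator can reach every attracting solution from a single initial guess, once one generic zero has been found. For a sufficiently large exponent, one operator finds any finite list of generic zeros. Every order of discovery then occurs, which gives a precise form to the sensitivity to parameters seen in practice. The example with nonzero residual separates the two approaches to least squares compared in [1]: the obstruction is robust for Gauss–Newton, but generically absent for Newton's method on $\nabla f$.

These are existence results in exact arithmetic. The shifts we construct are large and lie in short intervals, and we give no efficient rule for choosing them. We have not treated line searches or the "bad" method of [1]. Finally, for $\theta=2$ we allow the shift to change between runs, and we do not know whether one fixed shift always suffices at that exponent.

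## Appendix A. Proof of Proposition 2.3

We count dimensions over $\mathbb C$. A failure is confined to a proper algebraic subset if its codimension, for a fixed vector or subspace at which it occurs, exceeds the dimension of the family of such vectors or subspaces. The map $R_2\mapsto Q=J^+R_2$ is linear and onto.

- **(G1).** The equation $Q(v)=0$ has codimension $\ell$, while lines $\mathbb Cv$ have $\ell-1$ parameters.
- **(G2).** For fixed $v\ne0$ the matrix $A=Q'(v)$ is arbitrary, and $Q(v)=v$ means $Av=2v$. This defines an affine space of codimension $\ell$, whose general member has distinct eigenvalues different from $1$. Failure thus has codimension at least $\ell+1$, while $v$ has $\ell$ parameters.
- **(G3).** If $\dim W=d$ and $2\le d<\ell$, then $Q(W)\subset W$ has codimension $\binom{d+1}2(\ell-d)$. This exceeds the dimension $d(\ell-d)$ of the Grassmannian.
- **(G4).** Given $Q$ satisfying (G1) and (G2), there are finitely many lines of eigenvectors. At each, $S(v)$ can be varied freely through $R_3$, so $S(v)\in\mathbb Cv$ has codimension $\ell-1\ge1$.

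Now let $r=\nabla\phi$. A complex linear change of variables makes $J=I$ and conjugates $Q$. Then $Q$ is the gradient of an arbitrary cubic form, with symmetric trilinear form $\Gamma$. The counts for (G1) and (G4) are unchanged.

In (G2), $A$ is now an arbitrary complex symmetric matrix. The count is the same when $v^Tv\ne0$, and the remaining vectors $v$ have only $\ell-1$ parameters.

In (G3), invariance means $\Gamma(W,W,W^\perp)=0$, where $\perp$ refers to the bilinear form $v^Tw$. Put $k=\dim(W\cap W^\perp)$. In a basis adapted to $W\cap W^\perp$, $W$ and $W^\perp$, the number of coefficients required to vanish is
$$\binom{d+1}2(\ell-d-k)+\sum_{i=d-k+1}^{d}\binom{i+1}2\;\ge\;d(\ell-d-k)+\frac kd\binom{d+2}3\;\ge\;d(\ell-d).$$
The first inequality is strict when $k=0$. The subspaces with $k\ge1$ form a proper subvariety of the Grassmannian. In both cases the codimension exceeds the number of parameters. ∎
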